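# FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS NETWORKS OF ARBITRARY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Different weights can define the same function, and a method that takes weights as input needs to know when this happens. A single nondegenerate Mixture-of-Experts (MoE) layer is known to be determined by its function, up to a permutation of the experts and a common translation of the gating scores. We extend this theorem to compositions of any number of dense or Top-$K$ layers, $K\ge2$, observed only through their final output. The function determines the depth, and it determines every layer up to the one-layer symmetries and affine changes of hidden coordinates. At depth one, nothing is assumed beyond the known hypotheses. For dense residual networks our hypotheses hold for almost all weights. Sparse networks also need a reachability condition, which cannot be omitted. We then recover the weights inside the experts. Almost every dense residual MoE network with ReLU experts is identifiable up to an explicit group if and only if each neuron changes sign on the inputs that reach it.

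## 1 INTRODUCTION

Metanetworks, model merging and the study of mode connectivity all treat weights as descriptions of functions. They therefore depend on *functional equivalence*: the question of which weights describe the same function.

For multilayer perceptrons, depth has been the main obstacle. Sussmann (1992) treated tanh networks with one hidden layer. Fefferman (1994) reached arbitrary depth by studying complex singularities, a method extended by Vlačić & Bölcskei (2020). Deep ReLU networks have hidden symmetries (Grigsby et al., 2023), although most architectures contain an open set of identifiable weights (Grillo & Montúfar, 2026). Konda (2026a;b) recently obtained identifiability results for deep attention and for LLaMA-style decoders.

Identifiability of one MoE layer has been studied in statistics (Jiang & Tanner, 1999; Nguyen et al., 2025). Our starting point is *Equivariant Metanetworks for Mixture-of-Experts Weights*, cited as [EM]. Its Theorems 3.1 and 3.4 characterize functional equivalence for one dense layer and one sparse layer. The same results appear in Tran et al. (2025). Closest in subject among multi-layer results is a query attack on MoE Transformers [CE], which orders the layers by probing routing boundaries at large inputs under RMS normalization. The networks considered here have no normalization, and the dense ones have no routing boundaries.

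The one-layer theorems cannot simply be applied layer by layer. Hidden states are not observed, and one layer might compensate for a nonlinear change in another. To our knowledge, no earlier characterization rules this out.

**Contributions.**

1. Section 2 defines deep MoE networks and their symmetries, including those that join consecutive layers.
2. Section 3 extends both theorems of [EM] to arbitrary depth. The two networks being compared may have different depths and sizes.
3. Section 4 shows that the nondegeneracy hypotheses hold almost everywhere for residual networks. It then determines all equivalent weights, including those inside the experts, with no genericity assumption on the second network.

Proofs are in the Appendix. They use the transcendence theorem of Ax (1971), the classical filtration of iterated exponentials by height (van den Dries, 1984), and the one-layer argument of [EM].

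## 2 WEIGHT SPACE OF DEEP MIXTURE-OF-EXPERTS AND ITS GROUP ACTION

### 2.1 Background on Deep Mixture-of-Experts

An *expert* is a continuous map $E:\mathbb R^D\to\mathbb R^D$ that is affine on each chamber of some finite hyperplane arrangement. These affine maps are its *pieces*. ReLU networks of any depth are examples. A *patch* is a nonempty relatively open subset of a hyperplane. An expert *bends* along a patch if it is affine near no point of it.

A *layer* consists of integers $2\le K\le n$, experts $E_1,\dots,E_n$, and scores $s_i(y)=w_i\cdot y+b_i$. Let $S(y)$ index the $K$ largest scores, with ties broken by index. The layer computes

$$f(y)=\sum_{i\in S(y)}g_i(y)E_i(y),\qquad g_i(y)=\frac{e^{s_i(y)}}{\sum_{j\in S(y)}e^{s_j(y)}}.\tag{1}$$

It is *dense* if $K=n$. We call the $w_i$ its *slopes* and the hyperplanes $\{s_i=s_j\}$ its *tie hyperplanes*.

A *network* $\theta$ is a sequence of layers $f_1,\dots,f_L$, with hidden states $h_0=\mathrm{id}$ and $h_\ell=f_\ell\circ h_{\ell-1}$. Objects belonging to a second network carry hats. Two networks are *equivalent* if $h_L=\hat h_{\hat L}$ almost everywhere.

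An expert can be observed only on inputs that reach it. We therefore set

$$X_\ell=\overline{\operatorname{int}h_{\ell-1}(\mathbb R^D)},\qquad Y_{\ell,i}=\operatorname{int}\{y\in X_\ell:i\in S_\ell(y)\}.$$

### 2.2 Weight Space of Residual Networks

Let $\sigma$ be the ReLU. A network is *residual* if its experts have the form

$$E_i(y)=y+\sum_{k=1}^{D_e}\sigma(p_{ik}(y))\,\beta_{ik}+c_i,\qquad p_{ik}(y)=a_{ik}\cdot y+d_{ik},\tag{2}$$

with $\beta_{ik},c_i\in\mathbb R^D$ and $D_e\ge1$. Since the gate weights sum to one, such a layer is an MoE or sparse MoE map of [EM] with a skip connection. Fixing $D,D_e,L$ and all $n_\ell,K_\ell$ gives a Euclidean weight space $\Theta$.

### 2.3 Group Action

**Definition 2.1.** Two networks are *layerwise equivalent* if they have the same $L,n_\ell,K_\ell$, and there are permutations $\pi_\ell$, affine functions $\gamma_\ell$ and affine bijections $T_0,\dots,T_L$, with $T_0=T_L=\mathrm{id}$, such that

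$$\hat s_{\ell,\pi_\ell(i)}\circ T_{\ell-1}=s_{\ell,i}+\gamma_\ell\ \text{ on }\mathbb R^D,\qquad \hat E_{\ell,\pi_\ell(i)}\circ T_{\ell-1}=T_\ell\circ E_{\ell,i}\ \text{ on }Y_{\ell,i}.\tag{3}$$

Let $\mathcal G$ be the group acting on $\Theta$ whose elements combine four operations:

1. Permute the experts of a layer together with their scores.
2. Add one affine function to all scores of a layer.
3. Permute the neurons of an expert, and rescale $(p_{ik},\beta_{ik})$ to $(\rho p_{ik},\beta_{ik}/\rho)$ with $\rho>0$.
4. Translate the hidden states by vectors $t_\ell$, where $t_0=t_L=0$. In layer $\ell$, this replaces $y$ by $y-t_{\ell-1}$ in every $s_i$ and $p_{ik}$, and adds $t_\ell-t_{\ell-1}$ to every $c_i$.

Every $g\theta$ with $g\in\mathcal G$ is layerwise equivalent to $\theta$.

**Proposition 2.2** (Invariance). *Suppose that each layer of $\theta$ has pairwise distinct slopes and that $f_1,\dots,f_{L-1}$ are finite-to-one. Then every network layerwise equivalent to $\theta$ is equivalent to $\theta$.*

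The proof is in Appendix A.1.

## 3 FUNCTIONAL EQUIVALENCE IN DEEP MIXTURE-OF-EXPERTS

Following [EM], two functions are *strongly distinct* if they differ on a dense set. A layer has *distinct slope differences* if the vectors $w_i-w_j$, over ordered pairs $i\ne j$, are pairwise distinct.

**Definition 3.1.** A network is *coupled* if the following hold for every $\ell<L$.

- **(C1)** The map $f_\ell$ is finite-to-one, and all pieces of experts in layers $\ell$ and $\ell+1$ are invertible.
- **(C2)** If $\lambda\neq0$ is an integer combination of slope differences of layer $\ell+1$, then the scalar functions $\lambda\cdot E_{\ell,i}$ are pairwise strongly distinct.
- **(C3)** If $E_{\ell,i}$ bends along a patch $\Sigma$, then $\Sigma$ lies in no tie hyperplane of layer $\ell$, and for $j\ne i$ the set $E_{\ell,i}(\Sigma)\cup E_{\ell,j}(\Sigma)$ lies in no hyperplane.

Every network of depth one is coupled. So is almost every residual network, by Proposition 4.1.

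### 3.1 Dense Gating

**Theorem 3.2** (Functional equivalence in deep MoE). *Let $\theta,\hat\theta$ be coupled dense networks of any depths and sizes, both satisfying:*

**(A)** *Each layer $\ell$ has distinct slope differences, and its experts are pairwise distinct as functions on $X_\ell$.*

*Then $\theta$ and $\hat\theta$ are equivalent if and only if they are layerwise equivalent.*

The proof is in Appendices B and C. The case $L=\hat L=1$ is Theorem 3.1 of [EM], for layers with at least two experts.

### 3.2 Sparse Gating

Call a set *solid* if it remains connected after the removal of any finite union of affine subspaces of dimension $D-2$. In the next theorem, dense and sparse layers may be mixed.

**Theorem 3.3** (Functional equivalence in deep sparse MoE). *Let $\theta,\hat\theta$ be equivalent coupled networks of any depths and sizes, both satisfying:*

**(A⁺)** *Each layer has distinct slope differences and pairwise strongly distinct experts, and different pairs of experts have different tie hyperplanes.*

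*Then $L=\hat L$ and $K_\ell=\hat K_\ell$ for all $\ell$. At almost every input, corresponding layers have the same multiset of gate weights. The networks are layerwise equivalent if both also satisfy:*

**(R)** *Every $X_\ell$ is solid and every $Y_{\ell,i}$ is nonempty.*

The proof is in Appendices B and C. Theorem 3.4 of [EM] assumes depth one, strongly distinct experts and affinely independent slopes. These imply (A⁺). They also imply (R), since $X_1=\mathbb R^D$ and every ordering of the scores occurs. That theorem is therefore a special case.

### 3.3 Remarks on the Assumptions

*Remark 3.4 (Coupling).* The one-layer assumptions alone fail at depth two. On $\mathbb R^2$, let $\phi_k$ be the dense layer with experts $y,\ y+e_k$ and scores $0,\ y_k$. The layers $\phi_1$ and $\phi_2$ commute. Their two orderings are not layerwise equivalent, and they violate only (C2).

Next let $T(y)=(y_1,y_2+\sigma(y_2))$. The network $(T\circ\phi_1,\ \phi_1\circ T^{-1})$ is equivalent to $(\phi_1,\phi_1)$ through a nonlinear change of hidden coordinates. It violates only (C3).

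*Remark 3.5 (Reachability).* Let $D=1$. Take a Top-2 layer with experts $y+c_i$, where $c_1<c_2<c_3$ and $w_1<w_2<w_3$, and with $s_2$ on top at the point where $s_1=s_3$. This layer is increasing and jumps upward at that point, so its range omits an interval. Follow it by a Top-2 layer with four experts, all of whose ties lie inside that interval. Adding a small constant to the two scores of largest slope leaves the function unchanged. Thus solidity cannot be dropped.

*Remark 3.6 (Depth).* Proposition B.1 gives more about depth. A network as in either theorem is equivalent to no shallower network, whatever the number and size of that network's experts.

## 4 THE COMPLETE SYMMETRY GROUP OF RESIDUAL NETWORKS

**Proposition 4.1** (Genericity). *For every residual architecture, almost every $\theta\in\Theta$ is coupled and satisfies (A⁺). If all layers are dense, almost every $\theta$ also satisfies (R).*

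Call $\theta$ *identifiable* if the set of all $\hat\theta\in\Theta$ equivalent to it is exactly $\mathcal G\theta$. Degenerate $\hat\theta$ are included.

**Theorem 4.2** (Identifiability of all weights). *For every residual architecture and almost every $\theta\in\Theta$, the following hold.*

1. *If all layers are dense, then $\theta$ is identifiable if and only if, for each $\ell$, every preactivation $p_{ik}$ of layer $\ell$ takes both signs on $X_\ell$.*
2. *For arbitrary $K_\ell\ge2$, $\theta$ is identifiable if, for each $\ell$, the set $X_\ell$ is solid and every $p_{ik}$ of layer $\ell$ has a zero in $Y_{\ell,i}$.*

**Proposition 4.3.** *The criterion in part 1 holds on a nonempty open set for every dense architecture. The condition in part 2 holds on a set of positive measure, at every depth, whenever all $n_\ell\le D$ and $D_e\ge2D(D+1)$.*

These results are proved in Appendix D. On identifiable weights, an output of a metanetwork depends only on the represented function exactly when it is $\mathcal G$-invariant. This includes invariance under the hidden translations, which a product of one-layer symmetry groups omits.

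## 5 CONCLUSION

Under explicit conditions, stacking MoE layers creates no symmetries beyond affine changes of hidden coordinates. For the residual networks of Theorem 4.2, these changes reduce to translations and all weights are determined up to $\mathcal G$. The results do not cover Top-1 routing, or attention and normalization between the MoE layers.

# Appendix

## A AUXILIARY RESULTS

### A.1 Tame Geometry of Hidden States

All our networks are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use the following standard consequences (van den Dries, 1998).

- A definable subset of $\mathbb R^m$ with empty interior has dimension less than $m$, and is null and nowhere dense. An infinite definable subset of $\mathbb R$ contains an interval.
- Definable finite-to-one maps preserve the dimension of definable sets.
- A definable family of nonempty sets has a definable choice function.
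- A definable map whose domain has interior is $C^1$ on some open box.

Also, the complement in $\mathbb R^D$ of a definable set of dimension at most $D-2$ is connected. Indeed, the cones over that set from two given points of the complement have dimension less than $D$, so two segments through a suitable third point join them.

Fix two networks. An open ball $U$ is *regular* if, in every layer of both, $S_\ell\circ h_{\ell-1}$ is constant on $U$ and each $E_{\ell,i}\circ h_{\ell-1}$ is given there by one piece. Hidden states are analytic on regular balls, so equivalent networks agree on them. The selected sets and pieces define a finite definable partition of $\mathbb R^D$. Hence the union $G$ of the regular balls has a complement of dimension less than $D$.

**Lemma A.1.** *Suppose $f_1,\dots,f_{\ell-1}$ are finite-to-one. Then $h_{\ell-1}(U)$ has nonempty interior for every ball $U$, and $X_\ell=\overline{h_{\ell-1}(G)}$. If these layers are also dense, then $X_\ell=\overline{h_{\ell-1}(\mathbb R^D)}$ and this set is solid.*

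*Proof.* Write $h=h_{\ell-1}$. The first claim follows from preservation of dimension. With continuity on $G$, it gives $h(G)\subset X_\ell$. The set $h(\mathbb R^D\setminus G)$ is nowhere dense, so $h(G)$ is dense in $X_\ell$.

For dense layers $h$ is continuous, so $X_\ell=\overline{h(\mathbb R^D)}$. Let $Z$ be a finite union of affine subspaces of dimension $D-2$. Then $\dim h^{-1}(Z)\le D-2$, so $h(\mathbb R^D)\setminus Z$ is connected. It is dense in $X_\ell\setminus Z$, which is therefore connected. ∎

*Proof of Proposition 2.2.* By preservation of dimension, for almost every $x$ each $y=h_{\ell-1}(x)$ lies in the interior of $X_\ell$ and on no tie hyperplane. Then $y\in Y_{\ell,i}$ for all $i\in S_\ell(y)$, and (3) gives $\hat f_\ell(T_{\ell-1}y)=T_\ell f_\ell(y)$. Induction on $\ell$ finishes the proof. ∎

### A.2 Independence of Iterated Exponentials

We use this case of Ax (1971, Theorem 3). *If $u_1,\dots,u_m$ are real-analytic on a ball and linearly independent over $\mathbb Q$ modulo constants, then*

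$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})\ge m+\operatorname{rank}(\partial u_k/\partial x_j).$$

All fields here lie in the fraction field of the analytic functions on the ball.

**Lemma A.2.** *Let $\Lambda$ be a finitely generated additive group of analytic functions on a ball, all vanishing at its center. If $\Lambda\subset\mathbb R(x,e^\Lambda)$, then the functions $e^v$, $v\in\Lambda$, are linearly independent over $\mathbb R[x]$.*

*Proof.* A $\mathbb Z$-basis $v_1,\dots,v_r$ of $\Lambda$ is $\mathbb Q$-independent modulo constants. Choose reals $\alpha_1,\dots,\alpha_D$ successively, each outside a countable set, so that this remains true after adjoining $\alpha_1x_1,\dots,\alpha_Dx_D$.

For this enlarged list, Ax's theorem gives transcendence degree at least $r+2D$. The field in question is generated by the $r+2D$ elements $x_j,e^{\alpha_jx_j},e^{v_k}$, so these are algebraically independent. The $e^v$ are distinct Laurent monomials in the $e^{v_k}$, and the claim follows. ∎

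### A.3 One Layer on an Open Set

The next lemma is Theorem 3.1 of [EM] restricted to an open set. We include a condensed form of its argument.

**Lemma A.3.** *Let two dense layers agree on a nonempty open set $O$. Suppose each has distinct slope differences and experts that are pairwise distinct on $O$. Then there are a bijection $\pi$ and an affine function $\gamma$ with $\hat s_{\pi(i)}=s_i+\gamma$, and with $\hat E_{\pi(i)}=E_i$ on $O$.*

*Proof.* Clear denominators and apply Lemma A.2, with linear exponents, on balls where all experts are affine. By continuity, for each $v\in\mathbb R^D$,

$$\sum_{w_i+\hat w_j=v}e^{b_i+\hat b_j}(E_i-\hat E_j)=0\quad\text{on }O.\tag{4}$$

Order $\mathbb R^D$ lexicographically. Translate and relabel so that the least slopes are $w_1=\hat w_1=0$. Taking $v=0$ gives $E_1=\hat E_1$.

Suppose the two sets of slopes differ. By symmetry, let $\hat w_m$ be the least element of their symmetric difference. If $w_i+\hat w_j=\hat w_m$ with $i\ne1$, then $0<w_i<\hat w_m$, so $w_i=\hat w_k$ for some $k\notin\{1,m\}$. This gives $\hat w_m-\hat w_j=\hat w_k-\hat w_1$, which is excluded. So (4) at $v=\hat w_m$ has one term, and $\hat E_m=E_1=\hat E_1$, a contradiction.

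We may thus assume $w_i=\hat w_i$ for all $i$. A sum $w_i+w_j$ determines $\{i,j\}$. Taking $v=2w_i$ gives $E_i=\hat E_i$. Taking $v=w_i+w_j$ then gives $(e^{b_i+\hat b_j}-e^{b_j+\hat b_i})(E_i-E_j)=0$. Hence $\hat b_i-b_i$ does not depend on $i$. ∎

## B SEPARATING THE LAYERS

Call a network *admissible* if it is coupled and either satisfies (A⁺), or is dense and satisfies (A).

**Proposition B.1.** *Let $\theta$ be admissible and equivalent to $\hat\theta$. Then $\hat L\ge L$. Suppose in addition that one of the following holds.*

*(a) The network $\hat\theta$ is admissible.*

*(b) The networks have the same $L$ and $K_\ell$, the network $\theta$ satisfies (A⁺), and the slopes in each layer of $\theta$ are affinely independent over $\mathbb Q$.*

*Then $L=\hat L$. For each regular ball $U$ there are affine bijections $T^U_\ell$, with $T^U_0=T^U_L=\mathrm{id}$, such that $\hat h_\ell=T_\ell^U\circ h_\ell$ on $U$.*

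*In case (b), the experts that any layer of $\hat\theta$ selects on $U$ also have pairwise distinct pieces there, and their slopes are affinely independent over $\mathbb Q$.*

*Proof.* There are four steps:

1. Filter the exponents of both networks by height.
2. Show that each layer of $\theta$ raises the height.
3. Compare the depths.
4. Remove the layers one at a time, starting from the output.

**Step 1.** Fix a regular ball $U$ with center $x_0$. All indices below range over the experts selected on $U$, and each expert is identified with its piece there. In each layer choose a selected index $i_0$ and put

$$v_{\ell,i}=(w_{\ell,i}-w_{\ell,i_0})\cdot\big(h_{\ell-1}-h_{\ell-1}(x_0)\big),\qquad \kappa_{\ell,i}=e^{s_{\ell,i}(h_{\ell-1}(x_0))}.$$

Equation (1) becomes

$$\sum_i\kappa_{\ell,i}\,e^{v_{\ell,i}}\big(E_{\ell,i}(h_{\ell-1})-h_\ell\big)=0.\tag{5}$$

Let $\Lambda$ be the additive group generated by all $v_{\ell,i}$ and $\hat v_{\ell,j}$. Define

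$$\Lambda_0=0,\qquad F_m=\mathbb R(x,e^{\Lambda_m}),\qquad\Lambda_{m+1}=\Lambda\cap F_m.$$

Both sequences increase, and each $\Lambda/\Lambda_m$ is torsion-free. By induction from (5), the exponents of layer $\ell$ lie in $\Lambda_\ell$ and the coordinates of its output lie in $F_\ell$, in both networks. In particular, Lemma A.2 applies to $\Lambda$. It has the following consequence.

**(∗)** *If $\sum_k q_ke^{u_k}=0$ with $q_k\in F_m$ and $u_k\in\Lambda$, then the terms whose $u_k$ lie in any one coset of $\Lambda_m$ sum to zero.*

Indeed, after clearing denominators, the $q_k$ are combinations over $\mathbb R[x]$ of the $e^v$ with $v\in\Lambda_m$. Different cosets then involve disjoint sets of exponentials.

**Step 2.** We claim that, for every integer combination $\lambda\ne0$ of differences of selected slopes in layer $\ell$ of $\theta$,

$$\lambda\cdot\big(h_{\ell-1}-h_{\ell-1}(x_0)\big)\notin\Lambda_{\ell-1}.\tag{6}$$

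In particular, the $v_{\ell,i}$ lie in distinct cosets of $\Lambda_{\ell-1}$.

The claim is clear for $\ell=1$. Suppose it holds at $\ell$ and fails at $\ell+1$ for some $\lambda$. Then $\lambda\cdot h_\ell\in F_{\ell-1}$, because $\Lambda_\ell\subset F_{\ell-1}$. Take the scalar product of (5) with $\lambda$ and apply (∗) with $m=\ell-1$. This gives

$$\lambda\cdot E_{\ell,i}(h_{\ell-1})=\lambda\cdot h_\ell$$

for every selected $i$. At least two experts are selected, and $h_{\ell-1}(U)$ has interior. This contradicts (C2).

**Step 3.** Suppose $\hat L<L$. Then the coordinates of $h_L=\hat h_{\hat L}$ lie in $F_{L-1}$. By (5), (6) and (∗), all selected experts of layer $L$ agree on $h_{L-1}(U)$. This contradicts (A⁺). In the dense case, letting $U$ vary shows that they agree on $X_L$, which contradicts (A). Thus $\hat L\ge L$, and in case (a) symmetry gives equality.

**Step 4.** We use downward induction on $\ell$. Suppose $\hat h_\ell=T\circ h_\ell$ on $U$ for an affine bijection $T$, as holds for $\ell=L$. Drop the layer index on experts and exponents. Affine maps commute with weighted averages, so

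$$\sum_{i,j}\kappa_i\hat\kappa_j\,e^{v_i+\hat v_j}\big(TE_i(h_{\ell-1})-\hat E_j(\hat h_{\ell-1})\big)=0.\tag{7}$$

The expressions in parentheses have coordinates in $F_{\ell-1}$.

Let $\chi:\Lambda/\Lambda_{\ell-1}\to\mathbb R$ be an injective homomorphism. Such maps are dense among all homomorphisms, since the group is free of finite rank. By (6), a unique index $i(\chi)$ maximizes $\chi(v_i)$. Let $J(\chi)$ be the set of indices maximizing $\chi(\hat v_j)$. Applying (∗) to the coset in (7) on which $\chi$ is largest gives

$$TE_{i(\chi)}(h_{\ell-1})=\frac{\sum_{j\in J(\chi)}\hat\kappa_je^{\hat v_j}\hat E_j(\hat h_{\ell-1})}{\sum_{j\in J(\chi)}\hat\kappa_je^{\hat v_j}}.\tag{8}$$

In case (a), Step 2 applies to $\hat\theta$ as well, so $J(\chi)$ is a singleton.

In case (b), the $K$ functions $TE_i(h_{\ell-1})$ are distinct. Hence (8) shows that $J(\chi)$ determines $i(\chi)$. By (6), the classes of the $v_i$ are affinely independent over $\mathbb Q$, so every $i$ occurs as some $i(\chi)$. There are therefore at least $K$ different sets $J(\chi)$. They are disjoint, being fibers of $j\mapsto\hat v_j+\Lambda_{\ell-1}$, and they lie in a set of size $K$. So they are exactly the $K$ singletons. By (8), the selected pieces $\hat E_j$ are distinct.

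Still in case (b), suppose the classes of the $\hat v_j$ had rank less than $K-1$. Some homomorphism $\chi_0$ would then vanish on all of them and be nonconstant on the $v_i$. For all but countably many $t$, the map $\chi+t\chi_0$ is injective. The set $J(\chi+t\chi_0)$ does not depend on $t$, while $i(\chi+t\chi_0)$ differs for large positive and large negative $t$. This is a contradiction. So the rank is $K-1$, and the selected slopes of $\hat\theta$ are affinely independent over $\mathbb Q$.

In both cases (8) reads $TE_i(h_{\ell-1})=\hat E_j(\hat h_{\ell-1})$ for some $i,j$. If $\ell\ge2$, the piece $E_i$ is invertible by (C1). The left side then has an image with interior, so the piece $\hat E_j$ is invertible too. Setting $T^U_{\ell-1}=\hat E_j^{-1}TE_i$ completes the induction. ∎

## C FUNCTIONAL EQUIVALENCE IN DEEP MIXTURE-OF-EXPERTS

*Proof of Theorems 3.2 and 3.3.* Proposition 2.2 gives the "if" part of Theorem 3.2. Now let the networks be equivalent. Proposition B.1(a) gives $L=\hat L$.

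On the interior of $h_{\ell-1}(U)$, for $U$ regular, we have $\hat f_\ell\circ T^U_{\ell-1}=T^U_\ell\circ f_\ell$. Under (A⁺), Lemma A.3 applies there to the selected experts. It shows that $K_\ell=\hat K_\ell$ and that the gate weights agree on $U$ up to order. This proves the part of Theorem 3.3 that does not use (R).

From now on (R) holds, by assumption or by Lemma A.1. We prove (3) by upward induction on $\ell$, together with $\hat h_\ell=T_\ell\circ h_\ell$ on $G$. The induction step has three parts:

1. Match the two layers on each chamber of an arrangement.
2. Show that the translation of the scores is the same on all chambers.
3. Show that the map $T^U_\ell$ is the same on all chambers.

**Step 1.** Assume $\hat h_{\ell-1}=T_{\ell-1}\circ h_{\ell-1}$ on $G$. Then $\hat X_\ell=T_{\ell-1}X_\ell$ by Lemma A.1. Precompose the scores and experts of layer $\ell$ of $\hat\theta$ with $T_{\ell-1}$, and drop the layer index. The assumptions used below for this layer are unaffected.

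Choose a finite arrangement that contains the tie hyperplanes of both layers and on whose chambers all their experts are affine. A chamber is *reached* if it meets $X_\ell$. Two chambers are *adjacent* if they share a facet, which we take to be relatively open.

The closures of the reached chambers cover $X_\ell$. Closures of nonadjacent chambers meet only within finitely many affine subspaces of dimension $D-2$. Since $X_\ell$ is solid, any two reached chambers are joined by a chain of adjacent reached chambers.

A reached chamber $C$ contains $h_{\ell-1}(U)$ for some regular ball $U$. Then $\hat f=T^U_\ell\circ f$ on an open subset of $C$, and on all of $C$ by analyticity. The map $T_C=T^U_\ell$ depends only on $C$: it is the identity if $\ell=L$, and otherwise $f(C)$ has interior.

For the last layer in Theorem 3.2, apply Lemma A.3 on the union of the reached chambers. This gives (3) directly.

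In every other case, the experts are strongly distinct by (C2) or (A⁺). Lemma A.3 on $C$ gives a bijection $\pi_C:S(C)\to\hat S(C)$ and an affine function $\gamma_C$ with

$$\hat s_{\pi_C(i)}=s_i+\gamma_C,\qquad\hat E_{\pi_C(i)}=T_C\circ E_i\ \text{ on }C,\qquad i\in S(C).\tag{9}$$

**Step 2.** If both layers are dense, summing (9) over $i$ shows that $\gamma_C$ does not depend on $C$.

Otherwise (A⁺) holds. Let $C,C'$ be adjacent reached chambers with facet $\Sigma$. Let $a,b$ index the largest and second largest scores on $C$. By (9), $\pi_C(a),\pi_C(b)$ play the same roles in $\hat\theta$, and the two pairs have the same tie hyperplane.

Crossing $\Sigma$ reverses the order of at most one pair of scores in each layer, because tie hyperplanes are distinct. If $\Sigma\subset\{s_a=s_b\}$, the top indices on $C'$ are $b$ and $\pi_C(b)$. Otherwise they are still $a$ and $\pi_C(a)$. Since $\pi_{C'}$ matches the top indices, $\gamma_{C'}=\gamma_C$.

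There is therefore a single $\gamma$. Every expert of either layer is selected on some reached chamber, so the equation $\hat s_{\pi(i)}=s_i+\gamma$ defines a bijection $\pi$ extending all $\pi_C$. Relabel so that $\pi$ is the identity. The two layers now have the same tie hyperplanes and the same selected sets on chambers.

**Step 3.** Let $\ell<L$, and suppose $T_C\ne T_{C'}$ for adjacent reached chambers with facet $\Sigma$. The set $S_\cap=S(C)\cap S(C')$ is nonempty, since $K\ge2$ and at most one expert is exchanged.

By (9) and continuity, $T_C$ and $T_{C'}$ agree on $E_i(\Sigma)$ for each $i\in S_\cap$. Hence the sets $E_i(\Sigma)$, $i\in S_\cap$, lie in one hyperplane. So do the sets $\hat E_i(\Sigma)=T_CE_i(\Sigma)$.

Fix $i\in S_\cap$. If neither $E_i$ nor $\hat E_i$ bends along $\Sigma$, then (9) and the invertibility of the piece of $E_i$ force $T_C=T_{C'}$. So one of them bends. Apply (C3) to the corresponding network. Its first clause gives $S(C)=S(C')$, so $|S_\cap|\ge2$. Its second clause then contradicts the preceding paragraph.

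All $T_C$ therefore equal one map $T_\ell$. Reached chambers that select $i$ cover a dense subset of $Y_{\ell,i}$, so (9) gives (3). Finally, every regular ball contains a smaller one that $h_{\ell-1}$ maps into a reached chamber. By analyticity, $\hat h_\ell=T_\ell\circ h_\ell$ on $G$. ∎

## D RESIDUAL NETWORKS

### D.1 Generic Weights

**Lemma D.1.** *Let $\varphi_1,\dots,\varphi_m:\mathbb R^D\to\mathbb R$ be definable and $C^1$. For almost every $\beta\in(\mathbb R^D)^m$, the map $\Phi_\beta(y)=y+\sum_j\varphi_j(y)\beta_j$ is finite-to-one.*

*Proof.* On the fiber over $z$ we have $y=z-\sum_j\varphi_j(y)\beta_j$. If the fiber is infinite, some $\varphi_j$ takes infinitely many values on it, and hence all values in an interval.

Suppose this happens, for a fixed $j$, on a set of $\beta$ that is not null. Definable choice gives maps $z(\beta)$ and $y(\beta,t)$, which are $C^1$ on some open box of pairs $(\beta,t)$, with

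$$\Phi_\beta(y(\beta,t))=z(\beta),\qquad\varphi_j(y(\beta,t))=t.$$

Let $M$ be the Jacobian matrix of $\Phi_\beta$ at $y(\beta,t)$. Differentiating in $t$ gives $M\,\partial_ty=0$ and $\partial_ty\ne0$. So $\nu M=0$ for some row vector $\nu\ne0$. Differentiating in $\beta_j$ gives

$$M\,\partial_{\beta_j}y+tI=\partial_{\beta_j}z(\beta).$$

Multiplying by $\nu$ shows that $t$ is an eigenvalue of $\partial_{\beta_j}z(\beta)$. This matrix does not depend on $t$, so it has an interval of eigenvalues, which is impossible. ∎

*Proof of Proposition 4.1.* Outside countably many proper algebraic subsets of $\Theta$, each layer has the following properties.

- **(G1)** Its slopes are affinely independent over $\mathbb Q$. Any two $\mathbb Q$-independent rational combinations of its score differences vanish on different hyperplanes.
- **(G2)** All $a_{ik}$ and $\beta_{ik}$ are nonzero. The hyperplanes $H_{ik}=\{p_{ik}=0\}$ differ from each other and from the tie hyperplanes.
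- **(G3)** The matrices $N_J=\sum_{(i,k)\in J}\beta_{ik}a_{ik}^\top$, over all sets $J$ of neurons, are pairwise distinct, and every $I+N_J$ is invertible.

Property (G1) gives the gate conditions in (A⁺), and (G3) makes all pieces invertible. For fixed $\lambda\ne0$ and $i\neq j$, equality of a piece of $\lambda\cdot E_i$ with a piece of $\lambda\cdot E_j$ imposes a nontrivial equation on $c_i-c_j$. Only countably many $\lambda$ are needed. So (C2) and strong distinctness hold almost everywhere.

For (C3), a patch along which $E_i$ bends lies in some $H_{ik}$, which is not a tie hyperplane. The images of the patch under $E_i$ and $E_j$ contain patches of the images of $H_{ik}$ under a piece of each. Varying $c_j$ translates the second of these hyperplanes and fixes the first. They therefore differ almost everywhere, for all choices of pieces.

For finite fibers, fix all scores and preactivations. For each of the finitely many selected sets and activation patterns, the layer formula has the form in Lemma D.1. The $\varphi$'s are the functions $g_i$ and $g_ip_{ik}$, and the free vectors are the $c_i$ and $\beta_{ik}$. A fiber of the layer lies in the union of the fibers of these finitely many maps. Fubini's theorem now gives (C1).

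For dense networks, (R) follows from Lemma A.1. ∎

### D.2 Proof of Theorem 4.2

Let $\theta$ be coupled and satisfy (A⁺) and (G1)–(G3). By Proposition 2.2, every element of $\mathcal G\theta$ is equivalent to $\theta$.

For sufficiency, assume the condition in either part of the theorem, so that (R) holds for $\theta$. Let $\hat\theta\in\Theta$ be equivalent to $\theta$. We repeat the induction of Appendix C, adding the hypothesis that $T_{\ell-1}$ is a translation. The precomposed experts of $\hat\theta$ then still have the form (2). Steps 1 and 2 replace the assumptions on $\hat\theta$ used in Appendix C, Step 3 recovers the weights, and Step 4 proves necessity.

**Step 1.** Proposition B.1(b) supplies the maps $T^U_\ell$ and the hypotheses of Lemma A.3 on each reached chamber. So (9) holds.

Let $V$ and $\hat V$ be the rational spans of the score differences of the two layers. By (9), $s_i-s_j\in\hat V$ whenever $i,j$ are selected on one reached chamber. Adjacent chambers share a selected expert, the reached chambers are joined by chains, and every expert is selected on one of them. Hence $V\subset\hat V$.

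Since $\dim V=n-1\ge\dim\hat V$, the two spaces coincide and the $\hat s_j$ are affinely independent over $\mathbb Q$. By (G1), their tie hyperplanes are distinct. Step 2 of Appendix C now gives $\gamma$ and an injective $\pi$, which is bijective because $\hat n=n$. Relabel so that $\pi$ is the identity.

**Step 2.** For each neuron $(i,k)$ there are adjacent reached chambers $C,C'$, both selecting $i$, with facet $\Sigma\subset H_{ik}$. In part 1, follow a chain between reached chambers on which $p_{ik}$ has opposite signs. In part 2, take a point of $H_{ik}\cap Y_{\ell,i}$ on no other hyperplane of the arrangement.

By (G2), $E_i$ bends along every patch of $H_{ik}$. Step 3 of Appendix C therefore gives $T_C=T_{C'}$ using (C3) for $\theta$ alone. For $\ell=L$ this equality is automatic. By (9), $\hat E_i$ bends along $\Sigma$ too.

Each of the $D_e$ distinct hyperplanes $H_{ik}$ is thus the zero set of a neuron of $\hat E_i$. This accounts for all its neurons, so $\hat E_i$ bends along a facet only if $E_i$ does. Step 3 of Appendix C now applies to every facet, and gives (3) with a single map $T_\ell(y)=Py+t$.

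**Step 3.** After permuting and positively rescaling neurons, $\hat p_{ik}=\pm p_{ik}$. Let $J_i$ be the set of neurons of expert $i$ with the minus sign. As for shallow ReLU networks (Petzka et al., 2020), we use $\sigma(-p)=\sigma(p)-p$.

Comparing the changes of pieces across the facets from Step 2 gives $\hat\beta_{ik}=P\beta_{ik}$. Therefore $\hat E_i-T_\ell\circ E_i$ is affine on $\mathbb R^D$. It vanishes on $Y_{\ell,i}$, so it vanishes everywhere. Its linear part gives

$$P^{-1}-I=N_{J_i}\qquad\text{for every }i.$$

By (G3), the sets $J_i$ are all equal. They are disjoint and $n\ge2$, so they are empty. Thus $P=I$, $\hat p_{ik}=p_{ik}$, $\hat\beta_{ik}=\beta_{ik}$ and $\hat c_i=c_i+t$.

In particular $T_\ell$ is a translation, and the induction continues. Undoing the precompositions, these identities say that $\hat\theta\in\mathcal G\theta$.

**Step 4.** Let the network be dense, and suppose some $p_{ik}$ does not take both signs on $X_\ell$. If $p_{ik}\le0$ there, lower $d_{ik}$ by one. If $p_{ik}\ge0$ there, raise $d_{ik}$ by one and subtract $\beta_{ik}$ from $c_i$. The function is unchanged.

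Suppose the new weights were $g\theta$. The products $\beta_{ik}a_{ik}^\top$ are unchanged and distinct, so $g$ moves no neuron and no expert. It rescales no neuron, because the $a_{ik}$ are unchanged. Every layer has an expert whose output bias is unchanged, so all hidden translations vanish. Then $g$ fixes $d_{ik}$, a contradiction. ∎

### D.3 Proof of Proposition 4.3

For dense layers, take all $a_{ik}\neq0$ and $\sum_k|a_{ik}||\beta_{ik}|<1$ for every expert. For each $z$, the map $y\mapsto z+y-f(y)$ sends a large closed ball into itself. By Brouwer's theorem $f$ is onto. Hence every $X_\ell=\mathbb R^D$, and all preactivations take both signs.

For part 2, note that $D\ge n\ge2$. We construct a nonempty open set of surjective layers. Write $\langle y\rangle=1+|y|$, and fix scores with distinct slopes.

Choose directions $u_0,\dots,u_D$ in order along a short planar arc, none orthogonal to a slope difference. For $1\le k\le D$, choose a linear form $\psi_k$ that is negative on $u_0,\dots,u_{k-1}$ and positive on $u_k,\dots,u_D$. Let $Q_k$ be a thin closed simplicial cone around $u_k$, translated far along $u_k$. For some $\delta>0$, every $\psi_m$ and every score difference has constant sign and modulus at least $\delta\langle y\rangle$ on each $Q_k$.

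Next take a complete simplicial fan with $D+1$ maximal cones. Widen each cone slightly and move its apex backward. This gives closed translated cones $Z_0,\dots,Z_D$ and $\rho>0$ such that, for every $z$, the closed ball $B_z$ of radius $\rho\langle z\rangle$ about $z$ lies in some $Z_k$. Let $M_k$ be an affine bijection taking $Q_k$ onto $Z_k$.

For an affine scalar function $\varphi$ and large $N$, the difference $\sigma(N\psi_k+\varphi)-\sigma(N\psi_k)$ equals $0$ on $Q_0,\dots,Q_{k-1}$ and equals $\varphi$ on $Q_k,\dots,Q_D$. Apply this to each coordinate of each $M_k-M_{k-1}$. Represent the coordinates of $M_0-\mathrm{id}$ by $\sigma(\varphi)-\sigma(-\varphi)$. We obtain an expert of the form (2), with $2D(D+1)$ neurons, that equals $M_k$ on every $Q_k$. Use it for all $n$ experts.

Given $\varepsilon>0$, all sufficiently close weights give a layer $f$ that is continuous on each $Q_k$ and satisfies $|f(y)-M_k(y)|\le\varepsilon\langle y\rangle$ there. For small $\varepsilon$, independent of $z$, the map

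$$z'\mapsto z+z'-f(M_k^{-1}z')$$

sends $B_z$ into itself whenever $B_z\subset Z_k$. A fixed point gives a preimage of $z$, so $f$ is onto.

Stacking such layers gives an open set of weights on which every $X_\ell=\mathbb R^D$. Since $n\le D$, for almost all of these weights each $a_{ik}$ is linearly independent of the $n-1$ independent differences $w_i-w_j$, $j\neq i$. Hence $p_{ik}$ has a zero at which $s_i$ is the unique largest score, and this zero lies in $Y_{\ell,i}$. ∎
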